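# A Short Proof for Exploration in Metric State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the sample complexity theorem of Kakade, Kearns and Langford for Metric-$E^3$. A single coupling of the environment with the algorithm's simulator replaces the Simulation Lemma, the Explore or Exploit Lemma, and the auxiliary MDPs that connect them. The printed theorem places no restriction on the failure probability $\delta$, and we show that it is false for every $\delta>1/e$. We prove it with its original constants for all $\delta\le 1/4$. The same argument gives a bound, valid for all $\delta$, in which the covering number is added to $\ln(1/\delta)$ rather than multiplied by it.

## 1 Introduction, Motivation, and Background

An agent in a large Markov decision process (MDP) cannot visit every state, so it must generalize from experience. Kakade, Kearns and Langford [1] showed that if experience generalizes to nearby state-action pairs, then a covering number controls the cost of exploration. Their algorithm, Metric-$E^3$, extends the $E^3$ algorithm of Kearns and Singh [2].

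Their analysis passes from the environment to the algorithm's two simulated MDPs by way of two idealized MDPs with no modeling error. One link is the Explore or Exploit Lemma, quoted from [2]. The other is a Simulation Lemma, proved by induction on path distributions. A family of greedily built sets then bounds the number of exploration successes, and the final tail estimate is stated without derivation. Later analyses of related algorithms [3, 4] also treat modeling error and escape from the known region in separate steps. We know of no simpler published proof of the theorem.

Here we compare one real run directly with one simulated run. Barring a modeling error, they coincide until the simulator leaves the known region. From then on, the exploitation model pays 0 per step and the exploration model pays 1. *The real reward therefore lies between the exploitation reward and the sum of the two simulated rewards.* This gives near-optimality in three lines, and the same coupling shows that exploration makes progress.

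The tools are standard. Lobel and Parr [5] sharpen the Simulation Lemma through the overlap of distributions, and step-by-step coupling of a model with its environment appears, for example, in [6, Appendix D.3]. The closest statement we know to our comparison is that of Simchowitz and Slivkins [7, Lemma C.6], which compares two models up to the first visit to an unexplored set. Bounding separated sets by the covering number is an idea of [1]; we extract one such set by the usual greedy argument for independent sets. Our tail estimate is Chernoff's method, whose additive form is familiar in this area [8]. Our contribution is the shorter route through these tools.

## 2 Definitions and Assumptions

The setting is that of [1]. An MDP $M$ has transition probabilities $P(\cdot|s,a)$ and rewards $R(s)\in[0,1]$. Policies may be randomized and may depend on past states and actions. A $T$-step run from $s$ executes pairs $(s_1,a_1),\dots,(s_T,a_T)$ with $s_1=s$, as in [2]; Section 5 treats the indexing $s_0=s$. The value of a policy is
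$$V_M(\pi,s)=E\Big[\frac1T\sum_{t=1}^T R(s_t)\Big],$$
and $\pi^*$ denotes an optimal policy in $M$.

The distance $d$ on state-action pairs is symmetric and has $d(x,x)=0$. No triangle inequality is assumed. Call $x$ and $x'$ *close* if $d(x,x')\le\alpha$. A *cover* is a set containing a pair close to each pair, and it is *minimal* if no proper subset is a cover. The largest size of a minimal cover is $N(\alpha)$, assumed finite.

**Local Modeling Assumption.** Given $(s,a)$ and $m\ge1$ observed transitions from pairs close to it, a procedure *Model* returns a random state $\hat s$ and a reward $\hat R$. The law of $\hat s$ is within $L_1$ distance $\alpha$ of $P(\cdot|s,a)$, and $|\hat R-R(\hat s)|\le\alpha$.

**Approximate Planning Assumption.** Given a simulator for an MDP and a start state, a procedure *Plan* returns a policy whose value from that state is within $\beta$ of optimal in that MDP.

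## 3 Metric-$E^3$

The algorithm stores all its experience. A pair is *known* if at least $m$ stored transitions come from pairs close to it.

The experience defines a simulator with one extra absorbing state $z$. From a known pair, the simulator calls *Model* and moves to $\hat s$, unless $\hat s$ has no known action, in which case it moves to $z$. From an unknown pair it also moves to $z$. (This is how we read the output "fail" in [1]. The planner needs it in order to seek out untried actions.)

The simulator carries two reward functions:

- For *exploitation*, the start state pays its observed reward, $z$ pays 0, and every other step pays the $\hat R$ supplied by *Model*.
- For *exploration*, $z$ pays 1 and all other states pay 0.

Write $V_{\rm exploit}$ and $V_{\rm explore}$ for the resulting values.

**Algorithm Metric-$E^3$**

1. While the current state $s$ has no known action, move at random.
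2. Call *Plan* from $s$ with each reward function, obtaining $\pi_{\rm exploit}$ and $\pi_{\rm explore}$.
3. If $V_{\rm explore}(\pi_{\rm explore},s)>\epsilon$, follow $\pi_{\rm explore}$ in $M$ for $T$ steps and return to Step 1. We call these $T$ steps an *attempt*.
4. Otherwise halt and return $\pi_{\rm exploit}$.

Theorem 4.1 of [1] asserts that, with probability $1-\delta$, this yields a near-optimal policy within
$$\frac{TmN(\alpha)}{\epsilon-\alpha(T+1)}\ln(1/\delta)+mN(\alpha)\tag{1}$$
actions.

### 3.1 An Example

Some restriction on $\delta$ is necessary. Take states $0,1,2,\dots$, zero rewards, and a single action leading from $i$ to $i+1$, which *Model* predicts exactly. For large $n$, set $T=n$, $m=1$, $\alpha=n^{-2}$ and $\epsilon=1-2/n$. Put each of the $n-1$ states $2,\,2+T,\dots,2+(n-2)T$ at distance 1 from every other state, and put the remaining states at distance 0 from one another. Then $N(\alpha)=n$.

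Starting at 0, the algorithm makes one random move and then $n-1$ attempts, each with exploration value $1-1/n$. It therefore always takes $1+n(n-1)$ actions. But (1) equals $(\ln(1/\delta)+o(1))n^2$, which is too small for any fixed $\delta>1/e$.

## 4 Metric-$E^3$ Analysis

Throughout, let
$$K=mN(\alpha),\qquad \eta=\alpha(T+1),\qquad p=\epsilon-\eta .$$

**Theorem 4.1** *(Sample Complexity [1]) Let $p>0$ and $0<\delta\le1/4$. With probability at least $1-\delta$, Metric-$E^3$ halts within $\frac{TK}{p}\ln(1/\delta)+K$ actions. Whenever it halts, its final state $s$ and its output $\pi$ satisfy*
$$V_M(\pi,s)\ge V_M(\pi^*,s)-\epsilon-2\beta-2\alpha(T+1).$$

**Theorem 4.2** *(Additive Form) For $p>0$ and every $0<\delta<1$, the same conclusion holds with $\frac{2T}{p}\big(K+\ln(1/\delta)\big)+K$ actions.*

The proofs use two lemmas.

**Lemma 4.3** *(Sandwich) Fix the stored experience, and with it the set of known pairs. Let $s$ have a known action, and let $u$ be the probability that a $T$-step run of a policy $\pi$ in $M$ from $s$ executes an unknown pair. Then, with all values taken at $(\pi,s)$,*
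$$V_{\rm exploit}-\eta\;\le\;V_M\;\le\;V_{\rm exploit}+V_{\rm explore}+\eta,\qquad u\ge V_{\rm explore}-\eta .$$

**Proof.** Two distributions within $L_1$ distance $\alpha$ share mass at least $1-\alpha$, so they can be sampled jointly to disagree with probability at most $\alpha$. Run $\pi$ in $M$ and in the simulator together, taking the same actions and sampling the real successor and *Model*'s state in this way. Once the samples disagree or the simulator enters $z$, let the runs continue independently. A disagreement occurs with probability at most $\alpha T$.

Let $X$ be the average reward of the real run, and let $I$ indicate that it executes an unknown pair. Let $Y$ be the average of the true reward $R$ along the simulated run, with $R(z)=0$, and let $Z$ be the fraction of that run spent at $z$. Then
$$EX=V_M,\qquad EI=u,\qquad |EY-V_{\rm exploit}|\le\alpha,\qquad EZ=V_{\rm explore}.$$

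Suppose there is no disagreement. The runs then coincide until the simulator enters $z$. If its first visit to $z$ is at step $t\le T$, the real run executes an unknown pair at step $t-1$ or $t$. Hence
$$Y\le X\le Y+Z,\qquad Z\le I .$$
Both sides of each inequality always lie in $[0,1]$, so each holds in expectation up to an error of $\alpha T$. ■

**Lemma 4.4** *(Counting) A sequence of pairs in which each term is close to fewer than $m$ earlier terms has length at most $K$.*

**Proof.** Take such a sequence of finite length $k$. Select the last term, delete it and all terms close to it, and repeat. Each round deletes at most $m$ terms, so we select at least $k/m$ pairs, no two of them close. By Zorn's lemma, extend them to a maximal set with no two members close. This set is a cover by maximality, and it is minimal because no member covers another. Thus $k/m\le N(\alpha)$. ■

**Proof of 4.1.** *The output.* Suppose the algorithm halts at $s$. The upper half of the sandwich, the planning guarantee with the halting test, and the lower half give in turn
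$$\begin{aligned}
V_M(\pi^*,s)&\le V_{\rm exploit}(\pi^*,s)+V_{\rm explore}(\pi^*,s)+\eta\\
&\le \big(V_{\rm exploit}(\pi_{\rm exploit},s)+\beta\big)+(\epsilon+\beta)+\eta\\
&\le V_M(\pi_{\rm exploit},s)+\epsilon+2\beta+2\eta .
\end{aligned}$$

*The number of actions.* Say that an attempt *succeeds* if it executes a pair that was unknown when the attempt began. By Lemma 4.3, each attempt succeeds with probability at least $p$, given the past.

Mark one such pair in each successful attempt, and also mark every random move. Each marked pair was unknown at a time when all earlier marks were already stored. By Lemma 4.4 there are at most $K$ marks. So if $J$ is the number of attempts, the algorithm takes at most $TJ+K$ actions.

When an attempt begins, some pair is still unknown, since otherwise $z$ would be unreachable. Appending that pair to the marks shows that there are at most $K-1$ marks so far. One of them is the initial random move, so *at most $K-2$ earlier attempts have succeeded*. We may assume $K\ge2$ and $p<1$, since otherwise $J=0$.

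Let $S_n$ count the successes among the first $n$ attempts. Fix $\theta\in[0,1)$, with $0^0=1$, and put $q=(1-\theta)p$ and $W_n=\theta^{S_n}\mathbf 1\{J>n\}$. Conditioning on the past at the start of attempt $n+1$ gives $EW_{n+1}\le(1-q)EW_n$. Therefore
$$\theta^{K-2}\Pr(J>n)\le EW_n\le(1-q)^n .\tag{2}$$

It remains to substitute $n=\lfloor y\rfloor$, where $y=K\ln(1/\delta)/p$. Take $\theta=0$ if $K=2$, and $\theta=1/2$ otherwise. In both cases $qy\ge\frac32\ln4>2$, so $n\ge y(1-q/2)$. Comparing power series gives $-\ln(1-q)\ge q/(1-q/2)$, and hence
$$(1-q)^n\le e^{-qy}=\delta^{(1-\theta)K}.$$
For $K=2$, (2) now gives $\Pr(J>y)\le\delta^2$. For $K\ge3$ it gives
$$\Pr(J>y)\le2^{K-2}\delta^{K/2}=\delta\,(2\sqrt\delta)^{K-2}\le\delta .\qquad ■$$

**Proof of 4.2.** Only the substitution in (2) changes. With $\theta=1/2$ and $n=\lfloor 2(K+\ln(1/\delta))/p\rfloor$, we get $\Pr(J>n)\le2^{K-2}e^{-pn/2}\le 2^{K-2}e^{1-K}\delta\le\delta$. ■

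## 5 Discussion

The proof uses only the environment and the simulator that the algorithm actually builds. It also handles a point raised in [1]: a pair may become known during the attempt that is heading for it. Marking one pair per attempt, and judging it by the experience at the attempt's start, makes this harmless.

The printed bound (1) holds for $\delta\le1/4$ and fails for $\delta>1/e$. We have not determined the exact threshold. Between these values, Theorem 4.1 with $\delta=1/4$ gives (1) up to a factor of $\ln4<1.39$.

Finally, one can read [1] as starting at $s_0=s$ and averaging over the successors $s_1,\dots,s_T$. Lemma 4.3 and its proof then stand, provided that ending in a state with no known action is included in the event defining $u$ and success. The pair to mark in that case is the next one executed, which may belong to the following attempt. We therefore ignore the attempt after each counted success, and mark only random moves and one pair per counted success. The argument for (2) then applies to the number $J'$ of counted attempts, and $J\le J'+K-1$.

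Under that indexing, both theorems thus hold with at most $TK$ further actions. For $\delta\le e^{-3}$, the bound (1) holds unchanged: taking $\theta=1/4$ and $n=\lfloor y\rfloor-K+1\ge2y/3$ in (2) gives
$$\Pr(J>y)\le\Pr(J'>n)\le4^{K-2}\delta^{K/2}\le\delta .$$
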